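# Order selection in the MUTARE model up to the longest identifiable memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple threshold autoregressive (MUTARE) model describes the memory effect in repeated cell adhesion experiments. Hung (2012) gave an oracle property for this model when the order is fixed, an upper bound on it is known, and both the number $n$ of subjects and the number $m$ of assays diverge. These three restrictions are removed here. A penalized likelihood estimator that searches over all lags is shown to satisfy a finite-sample recovery guarantee for arbitrary $n$ and $m$. For a bounded number of active lags, its signal requirement on the last lag is necessary up to logarithmic factors. The threshold is estimated at rate $1/(nm)$, and the other parameters attain oracle efficiency even when the order diverges. Subject heterogeneity makes memories of polynomial length identifiable, and the exact exponent is found for a model with one remote lag.

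**Key words:** Detection boundary, oracle property, order selection, random effects, threshold autoregressive model.

## 1. Introduction

In a repeated unbinding force assay, a cell is brought into contact with a probe many times, and the force needed to separate them is recorded. A force above an unknown threshold indicates a bond, and a sequence of consecutive bonds can affect the next measurement. Hung (2012) introduced the MUTARE model for such data and selected its order by a double penalized likelihood. Theorem 2 of that paper gives selection consistency and asymptotic normality, and Theorem 1 gives the rate $1/N$, $N=nm$, for the threshold. The true order and the largest candidate order are fixed there, and $n,m\to\infty$.

Two questions remain. First, can the order be selected without a prior bound, and with few subjects or few assays? Second, how long a memory can a given experiment identify? The second question is specific to this model. Lag $j$ acts only after $j$ consecutive bonds, so different lags have very different effective sample sizes. The data on a remote lag may come from a few unusual subjects, and one misclassified observation can alter a long stretch of regressors.

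Related results do not cover this situation. Order estimation without a prior bound is treated by Csiszár and Shields (2000) for Markov chains and by Gassiat and van Handel (2013) for mixtures. Mendes (2026) treats dependent nonlinear regression, with $o(\log N)$ candidates under BIC in the examples considered. The true order is fixed in these works. Methods for dynamic panel threshold models take the regressors as given [Seo and Shin (2016), Gørgens and Würtz (2019), Ramírez-Rondán (2020), Karavias and Sarafidis (2026)]. The high-dimensional threshold theory of Lee, Seo and Shin (2016) uses restricted eigenvalue conditions, whereas here even the normalized length of a regressor may tend to zero. Closest in spirit are context tree bounds based on observed counts, such as those of Belloni and Oliveira (2017). They concern finite alphabets, where contexts are observed and no threshold has to be estimated.

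Both questions are answered in this paper, using the likelihood of Hung (2012) with a different penalty. The main technical step is a lower bound on the design. It is obtained by conditioning on the positions of all observations relative to the true and candidate thresholds, and it requires no mixing or eigenvalue assumption. Using small-ball probabilities to bound a design is an idea from Mendelson (2015) and Simchowitz et al. (2018). The likelihood is controlled by the affinity method of Barron and Cover (1991) and Zhang (2006).

Section 2 defines the model and the estimator. Section 3 states the general results, Section 4 determines the longest identifiable memory, and Section 5 concludes.

## 2. Model and order selection procedure

### 2.1. Modeling

Let $y_{it}$ be the force for subject $i\le n$ at assay $t\le m$, where $n\ge1$ and $m\ge2$. Let $\ell_{it}(\tau)$ be the largest $j\in\{0,\dots,t-1\}$ such that $y_{i,t-1},\dots,y_{i,t-j}$ all exceed $\tau$. Put
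$$x_{itj}(\tau)=y_{i,t-j}\,I[\ell_{it}(\tau)\ge j],$$
which is zero for $j\ge t$. The MUTARE model is
$$
y_{it}=\beta_0+\sum_{j=1}^{m-1}\beta_jx_{itj}(\tau)+u_{it},\qquad u_{it}=\alpha_i+\varepsilon_{it}, \tag{1}
$$
with independent $\alpha_i\sim N(0,a)$ and $\varepsilon_{it}\sim N(0,1)$. As in Hung (2012), the error variance is known, and it is scaled to one. Unlike that paper, we do not assume stationarity. Each subject starts with no adhesion history, so the likelihood below is exact for every $m$.

Write $\gamma=(\beta,\tau,a)$. True values carry a star and may depend on $(n,m)$. Let
$$S=\{j\ge1:\beta_j^*\ne0\},\qquad s=|S|,\qquad k_0=\max(S\cup\{0\}),$$
so that $k_0$ is the order of the memory. Set $\ell_{it}=\ell_{it}(\tau^*)$. The effective sample size for lag $j$ is the random count
$$R_j=\#\{(i,t):\ell_{it}\ge j\}.$$

### 2.2. Estimation and order selection

Stack the observations and regressors into $Y,X_j(\tau)\in\mathbb R^N$, and put $g(\beta,\tau)=\beta_0\mathbf 1+\sum_j\beta_jX_j(\tau)$. For $z\in\mathbb R^N$, let $\bar z\in\mathbb R^n$ contain the subject means, and let $Qz$ contain the deviations from them. If $W_a$ is block diagonal with blocks $I+a\mathbf 1\mathbf 1^\top$, then
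$$
\langle z,z'\rangle_a:=z^\top W_a^{-1}z'=z^\top Qz'+w_a\bar z^\top\bar z',\qquad w_a=\frac{m}{1+ma}. \tag{2}
$$
Up to a constant,
$$2\log L(\gamma)=-n\log(1+ma)-\|Y-g(\beta,\tau)\|_a^2.$$

Fix an integer $M\ge2$. The parameter space $\Gamma$ is given by $|\beta_j|\le M$ for $0\le j<m$, $|\tau|\le M$ and $1/M\le a\le M$. With $q(\beta)=\#\{j\ge1:\beta_j\ne0\}$, let $\hat\gamma$ be any global maximizer over $\Gamma$ of
$$
\operatorname{pl}(\gamma)=2\log L(\gamma)-150\,q(\beta)^2\log N. \tag{3}
$$
Denote its set of active lags by $\hat S$ and its order by $\hat k$. The penalty charges for the number of active lags and not for their distance. Its quadratic form avoids the need to know $s$. The constant 150 has not been optimized.

## 3. Finite and large sample properties

The assumptions are listed in Appendix A, and the proofs follow them. Assumption A1 is a stability condition. Assumption A2 requires a fixed number of active lags and a discontinuity at a fixed lag.

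Put $\Delta=g(\beta,\tau)-g(\beta^*,\tau^*)$. Lemma 1 controls the likelihood over all orders at once.

**Lemma 1.** *Under Assumption A1, there are $c,C>0$ depending only on $M$ such that, with probability at least $1-CN^{-2}$, every $\gamma\in\Gamma$ satisfies*
$$
2\log\frac{L(\gamma)}{L(\gamma^*)}+c\left\{\|\Delta\|_a^2+n(\beta_0-\beta_0^*)^2+n(a-a^*)^2\right\}\le70\{q(\beta)+1\}\log N .
$$

The first theorem converts this into recovery of the individual lags. It does not require a discontinuity.

**Theorem 1.** *Under Assumption A1, there is $K$ depending only on $M$ such that, for all $n\ge1$ and $m\ge2$, the following holds with probability at least $1-KN^{-2}$. We have $|\hat S|\le s$, and every $j\in S$ with*
$$\beta_j^{*2}R_j\ge Ks^3\log^2N \tag{4}$$
*satisfies*
$$(\hat\beta_j-\beta_j^*)^2R_j\le \tfrac14Ks^3\log^2N .$$
*In particular, on this event, $\hat S=S$ and $\hat k=k_0$ whenever (4) holds for all $j\in S$.*

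For bounded $s$, condition (4) at the last lag is necessary up to a factor of order $\log^3N$.

**Proposition 1.** *Suppose Assumption A1 holds and $k_0\ge1$. Let $P$ be the law of the data, and let $P'$ be the law obtained by setting $\beta^*_{k_0}$ to zero. If $N\to\infty$ and $\beta_{k_0}^{*2}R_{k_0}\log N\to0$ in $P$-probability, then $\|P-P'\|_{\rm TV}\to0$. Hence no order estimator is consistent under both laws, even if all other parameters are known.*

Write $A_N\gg B_N$, or $B_N\ll A_N$, if $A_N/(B_N\log^cN)\to\infty$ in probability for every $c>0$. Let $b=\min_{j\in S}|\beta_j^*|$ and $\eta=(\beta_0,\beta_S,a)$. Let $\mathcal I_N$ be the Fisher information for $\eta$ when $S$ and $\tau^*$ are known. The next result is the oracle property, with $k_0$ allowed to diverge and $b$ allowed to vanish.

**Theorem 2.** *Suppose Assumptions A1 and A2 hold, $N\to\infty$ and $b^2R_{k_0}\gg1$. Then:*

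1. *$P(\hat S=S)\to1$.*
2. *$\hat\tau-\tau^*=O_p(1/N)$.*
3. *If also $ER_{k_0}\gg m$, then $\mathcal I_N^{1/2}(\hat\eta-\eta^*)\to^dN(0,I_{s+2})$.*

The condition in part 3 ensures that many subjects contribute to the last lag. The rate in part 2 is that of Chan (1993) for a single series of fixed order.

When the parameters are fixed, no condition on the shape of the panel is needed. Let $\Sigma(\alpha_i)$ be the limit as $m\to\infty$ of the sample covariance matrix of $(x_{itj}(\tau^*))_{j\in S}$ within subject $i$. Appendix F shows that it exists and is positive definite.

**Corollary 1.** *Suppose the true parameters are fixed, Assumptions A1 and A2 hold, $m>k_0$ and $N\to\infty$. Then parts 1 and 2 of Theorem 2 hold. Part 3 holds if $n\ge N^{1/3}$, and in particular for fixed $m$. If $m\to\infty$, then for arbitrary $n\ge1$,*
$$
\Big\{m\sum_{i=1}^n\Sigma(\alpha_i)\Big\}^{1/2}(\hat\beta_S-\beta_S^*)\to^dN(0,I_s). \tag{5}
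$$

For $n,m\to\infty$, (5) gives $\sqrt N(\hat\beta_S-\beta_S^*)\to^dN(0,\Lambda^{-1})$ with $\Lambda=E\Sigma(\alpha_1)$. This is the limit in Theorem 2 of Hung (2012) for the lag coefficients. That statement has to be restricted to the lag coefficients, because the information for the intercept is $nw_{a^*}\le n/a^*=o(N)$.

## 4. Application to the length of the memory

Consider a fixed short memory together with one remote lag. Let $\beta_0^*,\dots,\beta_p^*$, $\tau^*$ and $a^*$ be fixed. Suppose $k_0$ is the only active lag beyond $p$, and $\sum_{j\ge1}|\beta_j^*|\le1-1/M$. As $n\to\infty$, let
$$
m=n^{\nu+o(1)},\qquad k_0=n^{\kappa+o(1)},\qquad |\beta_{k_0}^*|=n^{-\delta+o(1)},
$$
where $0<\kappa<\nu$ and $\delta\ge0$. Define
$$
\sum_{l\ge0}\phi_lz^l=\Big(1-\sum_{j=1}^p\beta_j^*z^j\Big)^{-1},\qquad
\theta=\frac{\sum_l\phi_l^2}{a^*\left(\sum_l\phi_l\right)^2}.
$$

**Theorem 3.** *In this setting, suppose Assumption A1 holds.*

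1. *If $\kappa\theta<\min\{1,\,1+\nu-2\delta\}$, then $P(\hat S=S)\to1$. If also $\delta>0$ and Assumption A2 holds, all three conclusions of Theorem 2 hold.*
2. *If $\kappa\theta>\min\{1,\,1+\nu-2\delta\}$, then $\|P-P'\|_{\rm TV}\to0$, so no procedure can detect the remote lag.*

Thus (3) attains the critical exponent without knowledge of $p$, $\kappa$, $\delta$ or $\theta$. For example, take $p=1$ and a remote coefficient of constant size. The longest identifiable memory is then, up to a factor $n^{o(1)}$,
$$\min\left\{m,\ n^{\,a^*(1+\beta_1^*)/(1-\beta_1^*)}\right\}.$$
The polynomial length is due to the random effects. A subject with $\alpha_i$ of order $\sqrt{\log k_0}$ can sustain $k_0$ consecutive bonds, and such subjects have frequency $k_0^{-\theta+o(1)}$. A similar mechanism is familiar from the persistence of strongly correlated Gaussian processes [Dembo and Mukherjee (2017)].

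## 5. Summary and concluding remarks

Order selection in the MUTARE model needs neither a prior bound nor growth of both panel dimensions. With boundedly many active lags, detectability of the last lag is governed, up to logarithms, by $\beta_{k_0}^{*2}R_{k_0}$.

The results concern the global maximizer of (3), whose computation is a best subset problem. No claim is made for the adaptive Lasso at diverging orders. The penalty constant is conservative and has not been calibrated by simulation. The logarithmic gap in Proposition 1 and the critical case of Theorem 3 remain open.

## Appendix A: Assumptions

**Assumption A1.** Each of $|\beta_0^*|$, $|\tau^*|$ and $\sum_{j\ge1}|\beta_j^*|$ is at most $M/2$, and $2/M\le a^*\le M/2$. The coefficients of $\sum_l\psi_lz^l=(1-\sum_{j\ge1}\beta_j^*z^j)^{-1}$ satisfy $\sum_l|\psi_l|\le M$.

**Assumption A2.** The values $s,\tau^*,a^*,\beta_0^*,\dots,\beta_p^*$ are fixed, for some fixed $p\ge1$. Either $\tau^*\beta_1^*\ne0$, or $\beta_j^*\ne0$ for some $2\le j\le p$.

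The condition on $\psi$ holds for any fixed stable autoregressive polynomial when $M$ is large. It also holds whenever $\sum_{j\geq1}|\beta_j^*|\le1-1/M$. For fixed parameters, Assumption A2 says exactly that the autoregressive function is discontinuous.

Constants $c,C$ depend only on $M$ in Appendices B–D. Later they may also depend on the fixed parameters. We may take $N$ large throughout. The symbol $\tilde O_p(\cdot)$ means $O_p(\cdot)$ up to a fixed power of $\log N$. Since $1/(1+M)\le w_a\le M$, the norms $\|\cdot\|_a$ are uniformly equivalent on $\Gamma$, and
$$\|Qz\|\le\|z\|_M\le\|z\|_a\le\|z\|.$$

## Appendix B: Proof of Lemma 1

Within a run above the threshold, (1) is a linear autoregression started from zero. Hence
$$y_{it}=\sum_{l=0}^{\ell_{it}}\psi_l(\beta_0^*+u_{i,t-l}). \tag{6}$$
In particular, the $y_{it}$ have uniformly sub-Gaussian tails. For $B=C\sqrt{\log N}$, the following event $\mathcal E$ has probability at least $1-CN^{-2}$:

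- All $|\alpha_i|$, $|u_{it}|$ and $|y_{it}|$ are at most $B$.
- Any two observations differ by more than $N^{-4}$.
- $\sum_{i,t}t^{-4}(\sum_{t'<t}u_{it'})^2\le C(n+\log N)$.

The second item follows from a union bound, since each observation has conditional density at most one given the earlier ones. For the third, a centered Gaussian vector $\xi$ with covariance $V$ satisfies $P(\|\xi\|^2>2\operatorname{tr}V+3\|V\|x)\le e^{-x}$ [Laurent and Massart (2000), Lemma 1]. Here $V$ has $n$ diagonal blocks, each of bounded trace.

Put
$$f_t(a)=\frac{a}{1+(t-1)a},\qquad v_t(a)=1+f_t(a),\qquad e_{it}(z;a)=z_{it}-f_t(a)\sum_{t'<t}z_{it'}.$$
The prediction error decomposition gives
$$\langle z,z'\rangle_a=\sum_{i,t}e_{it}(z;a)e_{it}(z';a)/v_t(a). \tag{7}$$
Order the observations lexicographically. Under $\gamma$, the law of $y_{it}$ given the earlier observations is normal with variance $v_t(a)$. Its mean exceeds the mean under $\gamma^*$ by the predictable quantity
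$$d_{it}=e_{it}(\Delta;a)+\{f_t(a)-f_t(a^*)\}\sum_{t'<t}u_{it'}. \tag{8}$$

Two normal densities with variances $v,v'$ and mean difference $d$ have Hellinger affinity
$$\Big(\frac{2\sqrt{vv'}}{v+v'}\Big)^{1/2}\exp\Big\{-\frac{d^2}{4(v+v')}\Big\}.$$
The square root of the likelihood ratio, divided by the product of the conditional affinities, has expectation one. Keep the variance factors only at $t=1$, and set $H=\|d\|^2+n(a-a^*)^2$. This gives
$$E\exp\Big\{\tfrac12\log\frac{L(\gamma)}{L(\gamma^*)}+cH\Big\}\le1. \tag{9}$$
We have $|f_t(a)-f_t(a^*)|\le M^2|a-a^*|/t^2$ and $d_{i1}=\beta_0-\beta_0^*$. Therefore (7) and (8) imply, on $\mathcal E$,
$$\|\Delta\|_a^2+n(\beta_0-\beta_0^*)^2+n(a-a^*)^2\le C(H+\log N). \tag{10}$$

Let $\Gamma_N$ consist of the points of $\Gamma$ with all coordinates in $N^{-4}\mathbb Z$. At most $m^q(3MN^4)^{q+3}\le N^{6q+15}$ of them have $q(\beta)=q$. Apply Markov's inequality to (9) at level $N^{7q+17}$ and sum over $\Gamma_N$. With (10), this proves the inequality of the lemma on $\Gamma_N$, for a small enough $c$, with right side $(28q+69)\log N$.

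On $\mathcal E$, every $\gamma\in\Gamma$ has a *rounding* $\gamma^\circ\in\Gamma_N$, defined as follows. Round $\beta$ and $a$ to the nearest admissible grid values. The grid interval containing $\tau$ holds at most one observation, so one of its endpoints classifies all observations as $\tau$ does. Take that endpoint as $\tau^\circ$.

Then $q(\beta^\circ)\le q(\beta)$ and the regressors are unchanged. The entries of $\Delta$ and of the residual are $O(mB)$. Rounding therefore changes the left side of the lemma by $O(N^3B^2N^{-4})=o(1)$, and the lemma follows. ∎

## Appendix C: Proof of Theorem 1

The proof rests on two claims. For a fixed $\tau$, the points $\tau$ and $\tau^*$ cut the line into at most three intervals. The *pattern* records the interval containing each observation. It determines every $\ell_{it}(\tau)$ and $\ell_{it}$.

**Claim 1.** *Condition on $\alpha$ and the pattern. Let $F$ be a set of observations whose intervals have length at least $d$, where $d\le1/B$. Given the remaining observations, the density of $Y_F$ is at most $(C_1/d)^{|F|}$ wherever $\|Y\|_\infty,\|\alpha\|_\infty\le B$. Here $C_1\ge1$ depends only on $M$.*

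*Verification of Claim 1.* On the product of intervals specified by the pattern, the density of $Y$ is proportional to $\exp(-\|AY-\mu\|^2/2)$, where $\mu_{it}=\beta_0^*+\alpha_i$. The matrix $A$ is fixed and has absolute row and column sums at most $1+M$. Thus each partial derivative of the log density is at most $CB$ in absolute value when $\|Y\|_\infty\le B+1$.

There is a cube of side $d/2$, with a vertex at the given $Y_F$, inside the product of its intervals. On this cube the conditional density is at least $e^{-C|F|}$ times its value at $Y_F$. Its integral is at most one, which proves the claim. □

Set $d_0=1/(100C_1B)$. Call an observation *pinned* if it lies in the interval between $\tau$ and $\tau^*$ and this interval is shorter than $d_0$. Fix $j\in S$. Among the rows $(i,t)$ with $t>j$ for which $y_{i,t-j}$ is not pinned, define three sets and their coefficients:

| Set | Condition | Coefficient of $y_{i,t-j}$ in $\Delta_{it}$ |
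|---|---|---|
| $T_1$ | $\ell_{it}(\tau)\ge j,\ \ell_{it}\ge j$ | $\chi_1=\beta_j-\beta_j^*$ |
| $T_2$ | $\ell_{it}(\tau)<j\le\ell_{it}$ | $\chi_2=-\beta_j^*$ |
| $T_3$ | $\ell_{it}<j\le\ell_{it}(\tau)$ | $\chi_3=\beta_j$ |

**Claim 2.** *For fixed $(\beta,\tau)$ with $q(\beta)\le s$, each $r\in\{1,2,3\}$ and each $x>0$,*
$$
P\Big(\mathcal E,\ |T_r|\ge x,\ \|\Delta\|_M^2<\frac{c\chi_r^2|T_r|}{sB^2}\Big)\le e^{-x/(4s)}.
$$

*Verification of Claim 2.* Assume $\chi_r\ne0$, and condition on $\alpha$ and the pattern. Then $T_r$ is fixed and $\Delta$ is affine in $Y$. Only lags in the union $U$ of the two supports occur, and $|U|\le2s$.

Join two rows $(i,t),(i,t')$ of $T_r$ if $|t-t'|=|l-j|$ for some $l\in U\setminus\{j\}$. All degrees are less than $4s$, so there is an independent set $T$ with $|T|\ge|T_r|/(4s)$. Let $F=\{(i,t-j):(i,t)\in T\}$, and condition also on the observations outside $F$. By construction,
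$$\Delta_T=\chi_rY_F+\text{a constant vector}.$$

Let $V$ be the principal submatrix of $W_M$ indexed by $T$. The Schur complement formula gives $\|\Delta\|_M^2\ge\Delta_T^\top V^{-1}\Delta_T$. Hadamard's inequality gives $\det V\le(1+M)^{|T|}$. Hence the values of $Y_F$ for which $\|\Delta\|_M^2\le\epsilon^2\chi_r^2|T|$ lie in an ellipsoid of volume at most $(C\epsilon)^{|T|}$.

By Claim 1 with $d=d_0$, the conditional probability of this event together with $\mathcal E$ is at most $(CB\epsilon)^{|T|}$. Choose $\epsilon=1/(eCB)$. □

By Lemma 1 and $\operatorname{pl}(\hat\gamma)\ge\operatorname{pl}(\gamma^*)$, the number $\hat q=|\hat S|$ satisfies
$$150(\hat q^2-s^2)\le70(\hat q+1).$$
If $\hat q>s$, the left side is at least $150\hat q\ge75(\hat q+1)$, a contradiction. Thus $\hat q\le s$, which settles the case $s=0$. For $s\ge1$, the same comparison gives
$$
\|\Delta(\hat\gamma)\|_M^2+n(\hat\beta_0-\beta_0^*)^2+n(\hat a-a^*)^2\le Cs^2\log N. \tag{11}
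$$
This also holds for the rounding $\gamma^\circ$ of $\hat\gamma$.

Apply Claim 2 with $x=4s(7s+20)\log N$ to all $j\in S$, all $r$, and all grid points with $q\le s$. There are at most $3s(s+1)N^{6s+15}$ cases, so the total exceptional probability is $O(N^{-2})$. Since $|\chi_r|\le2M$, at $\gamma^\circ$ we obtain
$$
\chi_r^2|T_r|\le CsB^2\|\Delta\|_M^2+4M^2x\le\Xi:=K_0s^3\log^2N, \tag{12}
$$
where $K_0$ depends only on $M$.

It remains to bound the number of pinned values. Condition on $\alpha$ and the pattern for $\tau=\tau^*$, and consider the $R_j$ distinct observations $y_{i,t-j}$ with $\ell_{it}\ge j$. By Claim 1 with $d=1/B$, the probability that $\mathcal E$ holds and at least half of them lie in $(\tau^*,\tau^*+d_0]$ is at most
$$2^{R_j}100^{-R_j/2}=5^{-R_j}.$$
A pinned value above $\tau^*$ must lie in this interval. So, outside an event of probability $O(N^{-2})$, we have $|T_1|+|T_2|\ge R_j/2$ for every $\tau$ and every $j\in S$ with $R_j\ge3\log N$.

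Now suppose (4) holds with $K\ge20K_0+3M^2$. Then $R_j\ge3\log N$, and (12) gives $|T_2|\le R_j/4$. Hence $|T_1|\ge R_j/4$, and (12) gives $(\beta_j^\circ-\beta_j^*)^2R_j\le4\Xi$. Undoing the rounding yields
$$(\hat\beta_j-\beta_j^*)^2R_j\le5\Xi\le\tfrac14Ks^3\log^2N.$$
Both $\hat\beta_j$ and $\beta_j^\circ$ are therefore within $|\beta_j^*|/2$ of $\beta_j^*$. If this holds for all $j\in S$, then $S\subseteq\hat S$, and $|\hat S|\le s$ forces equality. ∎

## Appendix D: Proof of Proposition 1

Fix $x>0$. Generate a third process from the same $\alpha$ and $\varepsilon$, in lexicographic order. It uses the lag-$k_0$ term until the cumulative sum of squares of that term, including the current one, would exceed $x$. From then on it omits the term. This rule is predictable. Call the resulting law $P''$.

The third process agrees with the true one unless $\beta_{k_0}^{*2}\|X_{k_0}(\tau^*)\|^2>x$. Given $\alpha$, the chain rule bounds its Kullback–Leibler divergence from the model with $\beta_{k_0}^*=0$ by $x/2$. Integrating out $\alpha$ cannot increase the divergence. Pinsker's inequality gives
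$$
\|P-P'\|_{\rm TV}\le P(\mathcal E^c)+P(\beta_{k_0}^{*2}B^2R_{k_0}>x)+\sqrt x/2 .
$$
Let $N\to\infty$ and then $x\to0$. ∎

## Appendix E: Proof of Theorem 2

Since $R_j\ge R_{k_0}$ for $j\in S$, part 1 follows from Theorem 1. We work on the events of Appendix C, with (4) holding for all $j\in S$. Put $D=\operatorname{diag}(\sqrt n,(\sqrt{R_j})_{j\in S},\sqrt n)$. Theorem 1 and (11) give
$$D(\hat\eta-\eta^*)=\tilde O_p(1). \tag{13}$$
Let $j_0$ be the smallest $j\in S$ such that $j\ge2$ or $\tau^*\ne0$. By Assumption A2, $j_0\le p$.

**Claim 3.** *For each $\epsilon>0$ there are $c,l_0>0$ such that, with probability at least $1-\epsilon$,*
$$\|Q\Delta\|^2\ge cN|\tau-\tau^*|$$
*for all $\gamma\in\Gamma$ with support $S$, $|\beta_{j_0}|\ge|\beta_{j_0}^*|/2$ and $N|\tau-\tau^*|\ge l_0$.*

*Verification of Claim 3.* Formally set $y_{i0}=-\infty$. Divide the times $0,\dots,m$ of each subject into consecutive complete blocks $\{t_0,\dots,t_0+j_0+1\}$. There are at least $cN$ blocks because $m>j_0$. Let $J$ be $(\tau^*,\tau^*+d]$ or $(\tau^*-d,\tau^*]$, where $d\le d_1$ and $d_1$ is a small constant. Call a block *successful* if
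$$
y_{it_0}\le-M,\qquad y_{i,t_0+1},\dots,y_{i,t_0+j_0-1}\in(M,M+1],\qquad y_{i,t_0+j_0}\in J .
$$

Suppose $J$ lies between $\tau$ and $\tau^*$. In a successful block, both run lengths at $t_0+1$ are zero. At $t=t_0+j_0+1$, one is zero and the other is $j_0$. Thus
$$|\Delta_{it}-\Delta_{i,t_0+1}|=\Big|\sum_{j=1}^{j_0}\beta_j'y_{i,t-j}\Big|,\qquad \beta'\in\{\beta,\beta^*\}.$$
The term $j=j_0$ is bounded away from zero. The only other possible term is $j=1$ when $\tau^*=0$, and it is at most $Md_1$ in absolute value. Since the blocks are disjoint, $\|Q\Delta\|^2$ is at least a constant times the number of successes.

Call a block *calm* if $|\alpha_i|\le A$ and, when $t_0>0$, $|y_{it_0}-\varepsilon_{it_0}|\le A$. This is determined by $\alpha$ and the past. By (6) and Markov's inequality, at least half the blocks are calm with probability at least $1-C/A^2$. A calm block has conditional success probability at least $c_Ad$, because all conditional means along the required path are bounded.

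Let $Z$ be the number of successes and $Z'$ the sum of their conditional probabilities. Successive conditioning gives $E\exp\{-Z+(1-e^{-1})Z'\}\le1$, so
$$P(Z\le x/2,\ Z'\ge x)\le e^{-x/8}.$$
Apply this with $x$ a small multiple of $Nd$, on both sides of $\tau^*$, for all dyadic $d=2^{-l}d_1$ with $Nd\ge l_0/2$. The total exceptional probability is below $\epsilon$ if first $A$ and then $l_0$ are large. For a given $\tau$, use the largest such $d\le|\tau-\tau^*|$. □

Claim 3 and (11) give $\hat\tau-\tau^*=\tilde O_p(1/N)$. Since the observations have bounded densities, only $\tilde O_p(1)$ of them lie between $\hat\tau$ and $\tau^*$. Define
$$\Phi(\eta)=\log L(\eta,\hat\tau)-\log L(\eta,\tau^*).$$

**Claim 4.** *Uniformly on the segment from $\eta^*$ to $\hat\eta$, $\|D^{-1}\nabla\Phi(\eta)\|\ll1$.*

*Verification of Claim 4.* Put $G_j=X_j(\hat\tau)-X_j(\tau^*)$. A nonzero entry belongs to $T_2\cup T_3$ at $\gamma^\circ$ or has a pinned lag-$j$ value. By (12) and the preceding count, there are $\tilde O_p(\beta_j^{*-2})$ such entries. Hence, with $G=\sum_{j\in S}\beta_jG_j$,
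$$\|G_j\|=\tilde O_p(1/|\beta_j^*|),\qquad \|G\|_1=\tilde O_p(1/b).$$
The vector $\Delta=\Delta(\beta,\hat\tau)$ is a convex combination of $\Delta(\hat\gamma)$ and $\sum_j\beta_j^*G_j$. Therefore $\|\Delta\|_a=\tilde O_p(1)$.

For a fixed grid threshold, $Z_j=X_j(\tau)-X_j(\tau^*)$ is predictable. By (7), for every real $\zeta$,
$$E\exp\{\zeta\langle Z_j,u\rangle_{a^*}-\zeta^2\|Z_j\|_{a^*}^2/2\}=1.$$
Take a union bound over grid thresholds and over $\zeta=\pm2^{-l}$, $0\le l\le2\log_2N$. Choosing $|\zeta|$ of order $(1+\|G_j\|)^{-1}$ gives $|\langle G_j,u\rangle_{a^*}|=\tilde O_p(1+\|G_j\|)$. By (2) and (13), changing $a^*$ to $a$ adds at most $C|a-a^*|B\sqrt n\|G_j\|=\tilde O_p(\|G_j\|)$.

Since $\|W_a^{-1}z\|_\infty\le2\|z\|_\infty$, it follows that, for $j\in S$,
$$
\partial_{\beta_j}\Phi=\langle G_j,u-\Delta\rangle_a-\langle X_j(\tau^*),G\rangle_a=\tilde O_p(1/b).
$$
The derivatives in $\beta_0$ and $a$ involve only subject means and are at most $CB\|G\|_1/m$ in absolute value. Thus $\|D^{-1}\nabla\Phi\|=\tilde O_p\{(b^2R_{k_0})^{-1/2}\}\ll1$. □

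*Proof of part 2.* We have $\Phi(\hat\eta)\ge0$, so (13) and Claim 4 give $\Phi(\eta^*)\ge-o_p(1)$.

For integers $l_1\le l\le\sqrt N$, cut each of the two intervals $\{l\le N|\tau-\tau^*|\le l+1\}$ into $l^2$ equal cells. The probability that some cell contains two observations is at most $\sum_{l\ge l_1}2l^{-2}$. Otherwise every threshold in a cell gives the same likelihood as one of its endpoints.

On the event of Claim 3, with $l_1\ge l_0$, an endpoint at level $l$ has $H\ge\|Q\Delta\|^2\ge cl$ at $\eta^*$. By (9), the probability that this holds and its log likelihood ratio exceeds $-1$ is at most $Ce^{-c'l}$. Consequently,
$$
\limsup P(N|\hat\tau-\tau^*|\ge l_1)\le\epsilon+C\sum_{l\ge l_1}(l^{-2}+l^2e^{-c'l}).
$$
Let $l_1\to\infty$ and then $\epsilon\to0$.

*Proof of part 3.* Put $\rho_j=ER_j$, and let $R_{ij}\le m$ be the contribution of subject $i$ to $R_j$. Since $\operatorname{Var}R_j\le m\rho_j$, we have $R_j/\rho_j\to1$ in probability. We may therefore replace $R_j$ by $\rho_j$ in $D$. Also $n\ge\rho_{k_0}/m\gg1$, so $\hat\eta$ is interior with probability tending to one.

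From now on $X_j=X_j(\tau^*)$ and $X_0=\mathbf 1$. Let $U(\eta)$ and $\mathcal J(\eta)$ be the score and the observed information at $\tau^*$. The score at $(\hat\eta,\hat\tau)$ vanishes, so Claim 4 gives
$$\|D^{-1}U(\hat\eta)\|\ll1. \tag{14}$$

We first bound $\mathcal I_N$ from below. For $h=(h_0,h_S,h_a)$,
$$h^\top\mathcal I_Nh=E\sum_{i,t}\Big\{\frac{(\partial_hd_{it})^2}{v_t}+\frac{(\partial_hv_t)^2}{2v_t^2}\Big\}.$$
The terms with $t=1$ contribute at least $cn(h_0^2+h_a^2)$. The derivative of the second term of (8) has expected squared norm at most $Cnh_a^2$. Hence
$$E\Big\|h_0X_0+\sum_{j\in S}h_jX_j\Big\|_{a^*}^2\le Ch^\top\mathcal I_Nh.$$
Claim 2, with $\tau=\tau^*$, $r=1$ and $x=\rho_j/2$, bounds the left side below by $ch_j^2\rho_j/\log N$ for each $j\in S$. Therefore
$$D^{-1}\mathcal I_ND^{-1}\succeq(c/\log N)I. \tag{15}$$

With residual $r=Y-g(\beta,\tau^*)$, the entries of $\mathcal J$ are
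$$
\mathcal J_{jl}=\langle X_j,X_l\rangle_a,\qquad \mathcal J_{ja}=w_a^2\bar X_j^\top\bar r,\qquad \mathcal J_{aa}=w_a^3\|\bar r\|^2-nw_a^2/2 .
$$
Along the segment from $\eta^*$ to $\hat\eta$, $w_a$ changes by $\tilde O_p(n^{-1/2})$ and $\bar r$ changes by $\tilde O_p(1)$ in norm. Also $\|\bar X_j\|=\tilde O_p(D_{jj})$ and $\|\bar r\|=\tilde O_p(\sqrt n)$. Thus $D^{-1}\mathcal JD^{-1}$ changes by $\tilde O_p(n^{-1/2})$.

At $\eta^*$, both $U$ and $\mathcal J$ are sums of i.i.d. subject contributions $U_i$ and $\mathcal J_i$, with $EU=0$ and $\operatorname{Var}U=E\mathcal J=\mathcal I_N$. Put
$$V_i=\Big\{1+\max_t(|y_{it}|+|u_{it}|)\Big\}^2\Big(\frac1n+\sum_{j\in S}\frac{R_{ij}}{\rho_j}\Big).$$
The displayed entries give $\|D^{-1}\mathcal J_iD^{-1}\|\le CV_i$. By (7), the score of subject $i$ for $\beta_j$ is a martingale with conditionally Gaussian increments and predictable variation at most $\sum_tx_{itj}^2$. Its other two scores have bounded moments. The Burkholder–Davis–Gundy inequality therefore gives $E\|D^{-1}U_i\|^4\le CEV_i^2$.

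Sub-Gaussian tails and $R_{ij}^2\le mR_{ij}$ give
$$nEV_i^2\le C(m/\rho_{k_0})\log^2N\ll1.$$
By Chebyshev's inequality, $\|D^{-1}\{\mathcal J(\eta^*)-\mathcal I_N\}D^{-1}\|\ll1$. By (15) and Lyapunov's theorem, $\mathcal I_N^{-1/2}U(\eta^*)\to^dN(0,I)$. Expanding $U$ along the segment and using (13)–(15), we conclude that
$$\mathcal I_N^{1/2}(\hat\eta-\eta^*)=\mathcal I_N^{-1/2}U(\eta^*)+o_p(1).\qquad∎$$

## Appendix F: Proof of Corollary 1

Use the block count of Claim 3 with $j_0$ replaced by $k_0$ and $J=(M,M+1]$. It shows that for every $\epsilon>0$ there is $c>0$ with $\liminf P(R_{k_0}\ge cN)\ge1-\epsilon$. In particular, $ER_{k_0}$ is of order $N$. Theorem 2 now gives everything except (5).

Let $x_{it}=(x_{itj}(\tau^*))_{j\in S}$, and let $X$ have these rows. Given $\alpha_i$, the process $x_{it}$ regenerates whenever $\ell_{it}=0$. By (6), the conditional means $y_{it}-\varepsilon_{it}$ have second moments bounded in $t$. The probability of regeneration at time $t$ is therefore bounded below, and the mean cycle length is finite by the elementary renewal theorem.

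The renewal reward theorem shows that the time averages of $x_{it}$ and $x_{it}x_{it}^\top$ converge almost surely. Bounded fourth moments make the limits finite and give convergence in $L^1$, also after averaging over $\alpha_i$. Thus $\Sigma(\alpha_i)$ exists. It is positive definite because, with positive probability, a cycle reaches run length $k_0$, where $x_{it}$ has a density. For arbitrary $n$ and $m\to\infty$,
$$E\Big\|N^{-1}X^\top QX-n^{-1}\sum_i\Sigma(\alpha_i)\Big\|\to0. \tag{16}$$
By passing to subsequences, it suffices to treat the following cases.

Suppose $n\ge N^{1/3}$. By (16), the $\beta_S$ block of $\mathcal I_N$ is $N\Lambda+o(N)$. Its cross block with $(\beta_0,a)$ is $O(n)$, and the $(\beta_0,a)$ block is at least $cnI$. The Schur complement is $N\Lambda+o(N)$, so (5) follows from part 3 of Theorem 2 and the law of large numbers.

Suppose $n<N^{1/3}$. The terms involving subject means in the score for $\beta_S$ are $\tilde O_p(n)=o_p(\sqrt N)$. Since $\hat\beta_S$ is interior, Claim 4 gives
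$$X^\top QX(\hat\beta_S-\beta_S^*)=X^\top Q\varepsilon+o_p(\sqrt N).$$
If $n\to\infty$, replace $X^\top Q\varepsilon$ by $X^\top W_{a^*}^{-1}u$, at cost $\tilde O_p(n)$. This is a sum of $n$ centered i.i.d. vectors with covariance $m\Lambda+o(m)$ and fourth moment $O(m^2)$. Lyapunov's theorem and (16) give (5).

If $n$ is fixed, let $\bar x_i^\infty$ be the limiting time average of $x_{it}$. Then
$$X^\top Q\varepsilon=\sum_{i,t}(x_{it}-\bar x_i^\infty)\varepsilon_{it}+o_p(\sqrt m).$$
Given $\alpha$, this martingale has increments with bounded fourth moments, and its predictable variation is $m\sum_i\Sigma(\alpha_i)+o_p(m)$. The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] and (16) give (5). ∎

## Appendix G: Proof of Theorem 3

Put $k=k_0$, $r_0=\lceil\log n\rceil$, $\mu_i=\beta_0^*+\alpha_i$ and
$$z_{it}(r)=\sum_{l=0}^r\phi_l(\mu_i+\varepsilon_{i,t-l}).$$
The $\phi_l$ decay geometrically. Treating the remote term as an extra input to the short autoregression gives, on $\mathcal E$ and for large $n$,
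$$|y_{it}-z_{it}(\ell_{it}\wedge r_0)|\le1\qquad\text{if }\ell_{it}<k\text{ or }\delta>0. \tag{17}$$

Let $b_+$ and $b_-$ be the sums of the positive and negative parts of $\beta_1^*,\dots,\beta_p^*$. The partial sums $\Psi_r=\sum_{l\le r}\phi_l$ satisfy $\Psi_r=1+\sum_{j=1}^p\beta_j^*\Psi_{r-j}$, with $\Psi_r=0$ for $r<0$. Induction gives, for $r\ge0$,
$$\frac1M\le1-\frac{b_-}{1-b_+}\le\Psi_r\le\frac1{1-b_+}.$$
For fixed $\lambda>0$, let $x_\lambda=(2\lambda\theta a^*\log k)^{1/2}$. Normal tail estimates give
$$
\begin{aligned}
P(\mu_i>x_\lambda)&=k^{-\lambda\theta+o(1)},\\
P\{z_{it}(r_0)\le\tau^*\pm1\mid\mu_i=x_\lambda\}&=k^{-\lambda+o(1)},\\
\max_{r\le r_0}P\{z_{it}(r)\le\tau^*+1\mid\mu_i=x_\lambda\}&\le k^{-c}.
\end{aligned} \tag{18}
$$
The conditional probabilities decrease in $\mu_i$.

*Proof of part 1.* Choose $\lambda>1$ with $\lambda\kappa\theta<\min\{1,1+\nu-2\delta\}$.

If $\delta=0$, consider the event that $z_{it}((t-1)\wedge r_0)>\tau^*+1$ for all $t\le k$. Given $\mu_i>x_\lambda$, its probability tends to one by (18). On $\mathcal E$ it implies $\ell_{i,k+1}=k$, by (17) and induction. Independence across subjects gives $R_k\ge n^{1-\lambda\kappa\theta+o(1)}$ with probability tending to one, and Theorem 1 applies.

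Now let $\delta>0$. For $t>k+2r_0$, let $A_{it}$ be the event that both of the following hold:

- $z_{it'}(r)>\tau^*+1$ for all $r\le r_0$ and $t-k-r_0\le t'<t-k$.
- $z_{it'}(r_0)>\tau^*+1$ for all $t-k\le t'<t$.

On $\mathcal E$, by (17), the first condition produces a run of length at least $r_0$, and the second extends it by $k$ steps. Thus $A_{it}$ implies $\ell_{it}\ge k$.

Given $\mu_i>x_\lambda$, the probability of $A_{it}^c$ is at most $(r_0+1)^2k^{-c}+k^{1-\lambda+o(1)}=o(1)$. Since $k=o(m)$, Markov's inequality shows that at least $m/2$ of the $A_{it}$ occur with conditional probability tending to one. These events are independent across subjects, and $nk^{-\lambda\theta}$ grows polynomially. Hence
$$R_k\ge m\,n^{1-\lambda\kappa\theta+o(1)}$$
with probability tending to one. It follows that $b^2R_k\gg1$ and $ER_k\gg m$. Theorem 1 applies, and so does Theorem 2 under Assumption A2.

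*Proof of part 2.* Fix $0<\lambda<1$ and consider a subject with $\mu_i\le x_\lambda$. Suppose a run of $k$ values above $\tau^*$ begins at a time $t_0$ with $\ell_{it_0}=0$. On $\mathcal E$, (17) forces $z_{it}(r_0)>\tau^*-1$ at
$$t=t_0+r_0+l(r_0+1),\qquad 0\le l<\lfloor k/(r_0+1)\rfloor.$$
Given $\mu_i$, these variables are independent. By (18), the probability that all the inequalities hold is at most $\exp(-k^{1-\lambda+o(1)})$.

A union bound over $(i,t_0)$ shows that, with probability tending to one,
$$R_k\le m\,\#\{i:\mu_i>x_\lambda\}.$$
The count on the right has mean $n^{1-\lambda\kappa\theta+o(1)}$. Take $\lambda$ close to one. If $\kappa\theta>1$, then $R_k=0$ with probability tending to one. If $\kappa\theta>1+\nu-2\delta$, Markov's inequality gives $\beta_k^{*2}R_k\log N\to0$ in probability. Proposition 1 applies in both cases. ∎
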